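# ChebDRO: Minimax-Optimal Model Selection without Domain Labels from Linked Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods for subpopulation shift can be trained without domain labels, but the final model is usually chosen on a validation set that has them. Zhai et al. (2021) left selection without these labels as an open question and observed that it requires some further assumption. We resolve the question for *linked samples*: each of $n$ users contributes $m$ independent samples, and no domain is ever revealed. Losses lie in $[0,1]$, each sample is an outlier with probability $\epsilon$, and each user is fake with probability $\eta$.

We compare the upper $\alpha$-quantile of the users' risks with the best worst-user risk $\mathrm{OPT}$. If the users of a domain share a distribution and every domain has mass at least $\alpha$, their difference is the regret against the domain-aware, outlier-free oracle. With unlimited users and $\eta=0$, our selector guarantees
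$$\cosh^2\!\big(m^{-1}\operatorname{arcosh}\alpha^{-1/2}\big)\big(\mathrm{OPT}+\tfrac{\epsilon}{1-\epsilon}\big),$$
which is exactly optimal when $\mathrm{OPT}$ and $\epsilon$ are small. When $\eta\lesssim\alpha$ and $n\gtrsim\alpha^{-2}$ up to logarithmic factors, the minimax regret has order
$$\epsilon+\min\Big\{1,\frac{\log^2(1/\alpha)}{\sqrt{k^3m}}\Big\},\qquad k=\min\Big\{m,\log\frac1{\eta+1/n}\Big\}.$$
In particular, outlier samples may far outnumber the smallest domain. For bounded convex Lipschitz losses, we give a polynomial-time training algorithm with a bound of the same form and no dependence on the dimension.

## 1 Introduction

Under subpopulation shift, a model is judged by its risk on the worst of several domains. The domains are often unknown, and the data often contain outliers. Hashimoto et al. (2018) asked whether both difficulties can be handled together. Zhai et al. (2021) answered with DORO, which trims the largest losses before applying distributionally robust optimization (DRO).

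DORO leaves a gap between what is proved and what is wanted. Its excess risk bounds concern the DRO risk, which only bounds the worst-domain risk from above. Its experiments therefore choose among checkpoints with an oracle that knows the domains. On CelebA, replacing the oracle by any of three domain-oblivious rules lowers the worst-domain accuracy of CVaR-DORO from 72% to below 46%. The authors identify model selection as their main open question. They also note, following Hu et al. (2018), that a provable solution needs some knowledge about the domains.

We study a weak kind of knowledge: that certain samples belong together. Examples are photographs of one person, comments by one author and records from one device. The learner does not know which domain a user belongs to, how many domains there are, or what they look like. The candidate models are arbitrary, and none needs to be close to the Bayes predictor.

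Links help because a neglected user suffers errors repeatedly, whereas scattered errors seldom fall on the same user. The obvious approach averages the $m$ losses of each user and applies DRO to the averages. Its regret can be of order $m^{-1/2}$ even with infinitely many users. We show that the optimal order is then $\log^2(1/\alpha)/m^2$, and we determine how finite data and fake users degrade it. Our method, ChebDRO, uses unbiased estimates of a Chebyshev polynomial of each user's risk.

**Contributions.** For linked samples and losses in $[0,1]$, we prove the following.

- With unlimited users and no fake users, we find the exact optimal approximation factor for every $m$ and $\alpha$, for small $\mathrm{OPT}$ and $\epsilon$ (Theorem 5). One selector attains it without knowing $\alpha$ or $\epsilon$.
- We find the minimax regret up to a universal constant when $\eta\lesssim\alpha$ and $n\gtrsim\alpha^{-2}$ up to logarithms (Theorems 6 and 7). The outlier rate $\epsilon$ enters with no factor depending on $\alpha$.
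- For convex Lipschitz losses, we turn the selector into an efficient training algorithm, although its objective is not convex (Theorem 9).

**Related Work.** Model selection under distribution shift is known to be difficult (Gulrajani & Lopez-Paz, 2021; Michel et al., 2021). Sohoni et al. (2020) estimate domains by clustering features, which requires the features to reveal them. Recent methods such as that of Wang et al. (2026) still use domain labels for validation. Work on DRO with outliers has concentrated on the DRO objective itself (Li et al., 2025; Mulumudi et al., 2026). Amortila et al. (2024) control regression error on all subpopulations without links, but assume that some model is uniformly close to the regression function.

The closest approaches apply a tail risk to averages of repeated measurements or of client losses (Duchi et al., 2023; Pillutla et al., 2023). Proposition 1 shows a limitation of such averages. Tian et al. (2017) and Vinayak et al. (2019) estimate a population of Bernoulli parameters in Wasserstein distance, at rates $1/m$ and $1/\sqrt{m\log n}$. Converting these rates into a guarantee for a domain of mass $\alpha$ costs a factor $1/\alpha$. A mixture of $K$ domains is identifiable from $2K-1$ linked samples (Rabani et al., 2014; Vandermeulen & Scott, 2019). Our upper bounds do not depend on $K$.

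Several of our tools are classical. The extremal property of Chebyshev polynomials comes from the theory of moment problems (Karlin & Studden, 1966). It also gives the error bound for the Lanczos method, which has the same form as our $\log^2(1/\alpha)/m^2$ (Kuczyński & Woźniakowski, 1992). Pairing unbiased polynomial estimators with moment-matching lower bounds follows work such as Wu & Yang (2019).

## 2 Background

### 2.1 Subpopulation Shift with Linked Samples

We use the latent mixture model of Hashimoto et al. (2018). A user $u$ is drawn from an unknown distribution $\pi$ and has an unknown data distribution $P_u$. Unless stated otherwise, the loss $\ell(\theta;z)$ lies in $[0,1]$. Define
$$R_u(\theta)=\mathbb E_{P_u}[\ell(\theta;Z)],\qquad \mathrm{OPT}=\min_{\theta\in\Theta}\sup_uR_u(\theta),$$
$$Q_\alpha(\theta)=\sup\{r:\pi(R_u(\theta)\ge r)\ge\alpha\}.$$
The *regret* of $\theta$ is $Q_\alpha(\theta)-\mathrm{OPT}$.

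A *domain* is the set of users who share a distribution $P_u$. Every domain of mass at least $\alpha$ has risk at most $Q_\alpha(\theta)$. If all domains have mass at least $\alpha$, then $Q_\alpha$ is the worst-domain risk and $\mathrm{OPT}$ is the value attained by the oracle. Our upper bounds hold for arbitrary $\pi$.

Logarithms are natural, and we write $L=\log(1/\alpha)$.

### 2.2 Chebyshev Polynomials

The Chebyshev polynomial $T_m$ satisfies $T_m(\cos y)=\cos my$ and $T_m(\cosh y)=\cosh my$. Thus
$$T_m(\sqrt x)^2=\tfrac12\big(1+T_m(2x-1)\big)$$
is a polynomial of degree $m$ in $x$. It lies in $[0,1]$ on $[0,1]$ and increases on $[1,\infty)$. It reaches $1/\alpha$ at
$$\rho_m(\alpha)=\cosh^2\Big(\frac{\operatorname{arcosh}\alpha^{-1/2}}m\Big).$$
For example, $\rho_1(\alpha)=1/\alpha$ and $\rho_2(\alpha)=(1+\alpha^{-1/2})/2$.

**Table 1.** The factor $\rho_m(\alpha)$ at $\alpha=0.008$, roughly the mass of the smallest CelebA domain in Zhai et al. (2021).

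| $m$ | 1 | 2 | 4 | 8 | 16 |
|---|---|---|---|---|---|
| $\rho_m(\alpha)$ | 125 | 6.09 | 1.73 | 1.16 | 1.04 |

## 3 Existing Selection Rules Fall Short

Zhai et al. (2021) test selection by average accuracy, by CVaR and by CVaR-DORO. All three criteria depend only on the law of a single sample. Given links, one could instead apply CVaR to the users' average losses. Here $\mathrm{CVaR}_\alpha$ is the mean over the worst $\alpha$-fraction. Both approaches lose accuracy even on clean data (see Appendix A.1).

**Proposition 1.** *Let $\alpha\le1/2$. Suppose there are two candidates, unlimited users and no outliers.*

1. *Any rule that sees only the law of a single sample has, on some instance, regret $1-\alpha$ with probability at least $1/2$.*
2. *The rule that minimizes $\mathrm{CVaR}_\alpha$ of the average of a user's $m$ losses has regret $1/(3\sqrt m)$ on some instance.*

*In both instances every domain has mass at least $\alpha$.*

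The second rule confuses sampling noise within a user with differences between users. The next section removes this bias.

## 4 ChebDRO

**Problem Setting.** We observe $n$ independent tuples $(z_1,\dots,z_m)$. With probability $\eta$, a tuple comes from a fake user and has an arbitrary law. Otherwise $u\sim\pi$, and the entries are i.i.d. from
$$(1-\epsilon)P_u+\epsilon\tilde P_u,\qquad 0\le\epsilon<\tfrac12.$$
The outlier law $\tilde P_u$ is arbitrary and may depend on the user. It covers wrong labels and also samples linked to the wrong user. The risk $\tilde R_u(\theta)$ under this contaminated law satisfies
$$(1-\epsilon)R_u(\theta)\le\tilde R_u(\theta)\le(1-\epsilon)R_u(\theta)+\epsilon.\tag{1}$$

**ChebDRO Risk.** A *test at level* $t\in[0,1]$ is a multilinear function $\psi_t:[0,1]^m\to\mathbb R$ whose *profile* $p_t(x)=\psi_t(x,\dots,x)$ satisfies
$$0\le p_t\le1\text{ on }[0,t],\qquad p_t(t)=1,\qquad p_t\text{ is nondecreasing on }[t,1].$$
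Its *size* is $\max|\psi_t|$. By multilinearity, applying $\psi_t$ to the $m$ losses of a genuine user gives an unbiased estimate of $p_t(\tilde R_u(\theta))$. The *ChebDRO risk* is
$$\Phi_t(\theta)=\mathbb E_{u\sim\pi}\big[p_t(\tilde R_u(\theta))\big].$$
The definition and Markov's inequality give
$$\sup_u\tilde R_u(\theta)\le t\ \Longrightarrow\ \Phi_t(\theta)\le1,\tag{2}$$
$$\pi\big(\tilde R_u(\theta)\ge r\big)\le\frac{\Phi_t(\theta)}{p_t(r)}\quad\text{for }r\in[t,1].\tag{3}$$

With unlimited genuine users, the profile should grow as fast as possible beyond $t$ (see Appendix A.2).

**Proposition 2.** *Let $t\in(0,1]$ and write $T_m(\sqrt{x/t})^2=\sum_{i=0}^mc_ix^i$. Then*
$$\psi^{\mathrm{Ch}}_{m,t}(\ell_1,\dots,\ell_m)=\sum_{i=0}^mc_i\,\ell_1\cdots\ell_i$$
*is a test at level $t$. Its profile is $T_m(\sqrt{x/t})^2$, and its size is at most $(2+4/t)^m$.*

A large size amplifies both sampling error and the influence of fake users. We reduce the size by splitting a tuple into blocks, taking a majority vote in each block, and applying the Chebyshev test to the votes. For a tolerance $\xi$, put
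$$k(\xi)=\min\{m,\log(1/\xi)\},\qquad\Delta(\xi)=\frac{L^2}{\sqrt{k(\xi)^3\,m}}.$$

**Proposition 3.** *Let $\alpha\le1/4$ and $0<\xi\le\alpha/300$. For every $t\in[0,1]$ there is a test $\psi_t$ at level $t$, of size at most $B=1/(16\xi)$, such that*
$$p_t(x)\ge2/\alpha\quad\text{whenever }t+375\Delta(\xi)\le x\le1.$$
*It can be evaluated in $\mathrm{poly}(m)$ arithmetic operations.*

Appendix A.3 gives the construction. Both algorithms below use these tests on the grid $\mathcal T=\{0,1/m^2,2/m^2,\dots,1\}$.

> **Algorithm 1: ChebDRO selection**
>
> 1. For each candidate $\theta$ and each $t\in\mathcal T$, let $\hat\Phi_t(\theta)$ be the average of $\psi_t(\ell(\theta;z_1),\dots,\ell(\theta;z_m))$ over the observed tuples.
> 2. Accept the pair $(\theta,t)$ if $\hat\Phi_t(\theta)\le5/4$.
> 3. Return the model of an accepted pair with the smallest $t$. If none is accepted, return any model.

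For training, each sample receives a weight computed from the earlier samples of the same user:
$$W_i=\psi_t(\ell_1,\dots,\ell_{i-1},1,t,\dots,t)-\psi_t(\ell_1,\dots,\ell_{i-1},0,t,\dots,t).\tag{4}$$
Individual weights can be negative, but their expected sum is nonnegative for every genuine user. Let $D$ be the diameter of $\Theta$, and let $G$ bound the norms of the subgradients $\nabla\ell$.

> **Algorithm 2: ChebDRO training with $n=2N$ tuples**
>
> 1. For each $t\in\mathcal T$, start at any $\theta_1^t\in\Theta$ and pass once through the first $N$ tuples. At tuple $s$, compute $\ell_i=\ell(\theta_s^t;z_i)$ and the weights (4), and set
> $$g_s=\sum_{i=1}^mW_i\nabla\ell(\theta^t_s;z_i),\qquad\theta^t_{s+1}=\Pi_\Theta\Big(\theta^t_s-\frac{D}{2mBG\sqrt N}\,g_s\Big).$$
> 2. Run Algorithm 1 on the remaining $N$ tuples, restricted to the pairs $(\theta_s^t,t)$ with $s\le N$.

## 5 Theoretical Analysis

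This section establishes three things, with proofs in Appendix A.

1. With unlimited genuine users, ChebDRO attains the exact optimal factor (Theorem 5).
2. With finite data and fake users, it attains the minimax regret up to a constant (Theorems 6 and 7).
3. For convex Lipschitz losses, it can be used for efficient training (Theorem 9).

The lower bounds use two populations that $m$ linked samples cannot distinguish.

**Lemma 4.** *Let $j\ge1$ be an integer, $a\in(0,1)$ and $\rho=\rho_j(a)$. There are finitely supported probability measures $\nu$ on $[0,1]$ and $\mu$ on $[0,1]\cup\{\rho\}$ with equal moments up to order $j$, such that $\nu(\{1\})>0$ and $\mu(\{\rho\})=a$. Every atom in $[0,1]$ has mass at least $(1-1/\rho)/(4j)$.*

For the first result, use the tests of Proposition 2 and define
$$t(\theta)=\inf\{t\in(0,1]:\Phi_t(\theta)\le1\}.$$

**Theorem 5.** *Let $\Theta$ be finite and $\eta=0$, and suppose the law of an observed tuple is known.*

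1. *Any minimizer $\hat\theta$ of $t(\theta)$ satisfies, simultaneously for all $\alpha\in(0,1)$,*
$$Q_\alpha(\hat\theta)\le\rho_m(\alpha)\Big(\mathrm{OPT}+\frac\epsilon{1-\epsilon}\Big).\tag{5}$$
2. *Fix $\alpha$ and $v\ge0$ with $((1-\epsilon)v+\epsilon)(1+\rho_m(\alpha))\le1$. For every randomized selector there is an instance with two candidates, zero-one loss and $\mathrm{OPT}=v$ on which its output satisfies (5) with equality with probability at least $1/2$.*

The instances in part 2 may contain domains lighter than $\alpha$. We next allow finite data and fake users.

**Theorem 6.** *Let $|\Theta|=M$, $\alpha\le1/4$ and $\delta\in(0,1)$. Suppose that*
$$\xi=\eta+\sqrt{\frac{\log(2M(m^2+1)/\delta)}n}\le\frac\alpha{300}.$$
*With probability at least $1-\delta$, Algorithm 1 returns $\hat\theta$ with*
$$Q_\alpha(\hat\theta)\le\mathrm{OPT}+2\epsilon+400\Delta(\xi).$$

This rate cannot be improved, even by a learner that may mix the candidates.

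**Theorem 7.** *Let $\alpha\le1/4$, $z\in\{0,1\}^2$ and $\ell(\theta;z)=(1-\theta)z^{(1)}+\theta z^{(2)}$, where $\Theta$ is either $\{0,1\}$ or $[0,1]$. There is a universal $c>0$ such that the following hold for every randomized learner.*

1. *If $\xi_0=\eta+1/n\le\alpha$, then on some instance the regret is at least $c(\epsilon+\min\{1,\Delta(\xi_0)\})$ with probability at least $2/5$. If also $11k(\xi_0)\le\alpha^{-1/3}$, every domain of this instance has mass at least $\alpha$.*
2. *If $\eta\ge\alpha$, then for every $m$ and $n$ the regret on some instance is at least $1/2$ with probability at least $1/2$.*

To compare the bounds, assume the hypotheses of Theorem 6 and $n\ge\log^2(2M(m^2+1)/\delta)$. Then $\xi_0\le\xi\le2\xi_0^{1/4}$, so $k(\xi)\le k(\xi_0)\le5k(\xi)$. The two theorems therefore match up to a universal constant.

Apart from the additive $\epsilon$, the rate has four regimes.

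| Regime | Order of the minimax regret |
|---|---|
| $m\lesssim L$ | $1$ |
| $m\ge L$ and $\log(1/\xi_0)\asymp L$ | $\sqrt{L/m}$ |
| $L\le\log(1/\xi_0)\le m$ | $L^2\big/\sqrt{m\log^3(1/\xi_0)}$ |
| $L\le m\le\log(1/\xi_0)$ | $L^2/m^2$ |

The two kinds of contamination behave differently. Outliers spread within users cost $\Theta(\epsilon)$, even when $\epsilon\gg\alpha$. Fake users make the problem impossible once $\eta\ge\alpha$. The fastest rate requires $n$ and $1/\eta$ to be exponential in $m$, and Theorem 7 shows that this requirement applies to every method.

Clipping extends Theorem 6 to the moment assumption of DORO, imposed for each user.

**Corollary 8.** *In Theorem 6, replace boundedness by $\ell\ge0$ and $\mathbb E_{P_u}[\ell(\theta;Z)^q]\le\sigma^q$ for all $u$ and $\theta$, where $q>1$. Let $\kappa=2\epsilon+400\Delta(\xi)$ and $\tau=\sigma\kappa^{-1/q}$. Applied to $\min\{\ell/\tau,1\}$, Algorithm 1 satisfies, with probability at least $1-\delta$,*
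$$Q_\alpha(\hat\theta)\le\mathrm{OPT}+2\sigma\kappa^{1-1/q}.$$

Once $\Delta(\xi)\lesssim\epsilon$, this is the rate $\sigma\epsilon^{1-1/q}$ of CVaR-DORO, now against $\mathrm{OPT}$ and with a constant independent of $\alpha$. The gain uses the links and the assumption that no genuine user has outlier rate above $\epsilon$.

Our last result replaces the finite list of candidates by a convex parameter set.

**Theorem 9.** *Let $\Theta\subset\mathbb R^d$ be compact and convex with diameter $D$. For every $z$, let $\ell(\cdot;z):\Theta\to[0,1]$ be convex with subgradients of norm at most $G$. Suppose that $\alpha\le1/4$ and*
$$\xi=3m\max\{1,GD\}\Big(\eta+\sqrt{\frac{\log(4N(m^2+1)/\delta)}N}\Big)\le\frac\alpha{300}.$$
*With probability at least $1-\delta$, Algorithm 2 returns $\hat\theta$ with*
$$Q_\alpha(\hat\theta)\le\mathrm{OPT}+2\epsilon+400\Delta(\xi).$$
*It uses $\mathrm{poly}(N,m,d)$ arithmetic operations and calls to loss, subgradient and projection oracles.*

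The proof does not need $\Phi_t$ to be convex. At any level $t\ge\mathrm{OPT}+\epsilon$, the expected step from genuine users moves toward the optimal model whenever $\Phi_t>1$.

## 6 Discussion

We have determined how well a model can be selected without domain labels when samples are linked. Unlinked samples give only the factor $1/\alpha$. Given enough genuine users, about $\log(1/\alpha)$ samples per user give a constant factor, and further samples reduce the regret quadratically. Links also separate scattered outliers from small domains.

The results have limits. They need links, and they treat the samples of one user as independent. The benchmark is the worst user's risk, which equals the worst domain's risk when domains are internally homogeneous and can be larger otherwise. Our finite-sample constants are not optimized, and we report no experiments.

Two questions remain open. The first is the sharp rate when the number of domains is small and known. The second is whether efficient training with these guarantees is possible under the moment assumption of Corollary 8, where clipping destroys convexity.

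## A Proofs

### A.1 Proof of Proposition 1

*Part 1.* Take two domains, of masses $\alpha$ and $1-\alpha$. The first model errs with probability $\alpha$ in each domain. The second always errs on the first domain and never on the second. On a single sample, the two error indicators are independent Bernoulli$(\alpha)$ variables. Let the sample consist of these indicators.

Exchanging the models leaves the law of a sample unchanged. In one of the two resulting instances, the rule therefore selects the worse model with probability at least $1/2$. Its regret is then $1-\alpha$.

*Part 2.* Take one domain. The first model has Bernoulli$(1/2)$ loss, and the second has constant loss $1/2+1/(3\sqrt m)$. Let $S$ be the average of $m$ losses of the first model. By symmetry and Khintchine's inequality,
$$\mathrm{CVaR}_\alpha(S)\ge\mathrm{CVaR}_{1/2}(S)=\tfrac12+\mathbb E\big|S-\tfrac12\big|\ge\tfrac12+\frac1{2\sqrt{2m}}.$$
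Since $2\sqrt2<3$, the rule selects the second model. ∎

### A.2 Proof of Proposition 2

The profile conditions follow from Section 2.2. All roots of $T_m(2x/t-1)$ are positive, so its coefficients alternate in sign. Their absolute values therefore sum to its absolute value at $x=-1$, which is
$$T_m(1+2/t)\le(2+4/t)^m.$$
The same bound holds for $\sum_i|c_i|$, and hence for the size. ∎

### A.3 Proof of Proposition 3

Write $k=k(\xi)$ and $\Delta=\Delta(\xi)$, and note that $L\ge\log4$. The multilinear extension of a Boolean function is its expectation on independent bits with the given means. For a threshold function of the sum of the bits, dynamic programming computes this extension in $O(m^2)$ operations.

**Case 1: $k\ge24L$.** Let $j=\lfloor k/3\rfloor$, so that $j\ge k/4\ge6L$. Let $s=2h+1$ be the largest odd integer at most $m/j$. Then $s\ge m/(3j)$.

Put $y_i=(1+\ell_i-t)/2\in[0,1]$, and form $j$ disjoint blocks of $s$ coordinates. Let $V_1,\dots,V_j$ be the values of the multilinear extension of majority on these blocks of $y$. Define
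$$\psi_t=\psi^{\mathrm{Ch}}_{j,1/2}(V_1,\dots,V_j).$$
This function is multilinear because the blocks are disjoint. By Proposition 2 and $k\ge12$, its size is at most
$$10^{k/3}\le e^k/16\le1/(16\xi).$$

Let $g(y)=\Pr(\mathrm{Bin}(s,y)>h)$. The profile is
$$p_t(x)=T_j\Big(\sqrt{2g\big((1+x-t)/2\big)}\Big)^2.$$
Since $g$ is increasing and $g(1/2)=1/2$, the function $\psi_t$ is a test at level $t$.

For $0\le v\le1/(2\sqrt s)$, the bound $\binom{2h}h4^{-h}\ge(2s)^{-1/2}$ gives
$$g'(\tfrac12+v)=s\binom{2h}h4^{-h}(1-4v^2)^h\ge\sqrt{s/2}\,(1-2sv^2)\ge\frac{\sqrt s}3.$$
Let $\omega=9L^2/j^2\le1/4$. Integrating up to $v=3\omega/(2\sqrt s)$ and using monotonicity, we obtain
$$2g\big((1+x-t)/2\big)\ge1+\omega\quad\text{for }t+3\omega/\sqrt s\le x\le1.$$
For such $x$,
$$p_t(x)\ge\tfrac14\big(\sqrt{1+\omega}+\sqrt\omega\big)^{2j}\ge\tfrac14\,2^{2j\sqrt\omega}=\tfrac14\,2^{6L}\ge\frac2\alpha.$$
The second inequality uses $1+y\ge2^y$ on $[0,1]$. Finally,
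$$\frac{3\omega}{\sqrt s}\le\frac{27\sqrt3\,L^2}{\sqrt{j^3m}}\le375\Delta.$$

**Case 2: $k<24L$.** Let $s_0=mt+\sqrt{m\log(16/\alpha)/2}$. Let $H$ be the multilinear extension of the indicator that the sum of $m$ bits is at least $s_0$. Its profile $h(x)=\Pr(\mathrm{Bin}(m,x)\ge s_0)$ is nondecreasing. Hence
$$\psi_t=\frac{H+\alpha/16}{h(t)+\alpha/16}$$
is a test at level $t$. Its size is at most $17/\alpha\le1/(16\xi)$.

Hoeffding's inequality gives $h(t)\le\alpha/16$. It also gives $h(x)\ge1/2$ for $x\ge s_0/m+1/\sqrt m$, and for these $x$ we have $p_t(x)\ge4/\alpha$. Finally,
$$\frac{s_0}m+\frac1{\sqrt m}-t\le3\sqrt{L/m}\le3\cdot24^{3/2}\Delta\le375\Delta.\qquad∎$$

### A.4 Proof of Lemma 4

Let $x_i=(1+\cos(i\pi/j))/2$ for $i=0,\dots,j$. By Lagrange interpolation, every polynomial $f$ of degree at most $j$ satisfies
$$f(\rho)=\sum_{i=0}^j\lambda_if(x_i),\qquad\lambda_i=\prod_{i'\ne i}\frac{\rho-x_{i'}}{x_i-x_{i'}}.\tag{6}$$
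Since $\rho>x_0>\dots>x_j$, the sign of $\lambda_i$ is $(-1)^i$.

Taking $f=1$ gives $\sum_i\lambda_i=1$. Taking $f(x)=T_j(2x-1)$, for which $f(x_i)=(-1)^i$, gives $\sum_i|\lambda_i|=2/a-1$. Therefore
$$\nu=a\sum_{i\text{ even}}\lambda_i\delta_{x_i},\qquad\mu=a\delta_\rho+a\sum_{i\text{ odd}}|\lambda_i|\delta_{x_i}$$
are probability measures. By (6), their moments agree up to order $j$. Also $\nu$ has an atom at $x_0=1$.

For these nodes, the numbers $\prod_{i'\ne i}|x_i-x_{i'}|^{-1}$ are proportional to $\frac12,1,\dots,1,\frac12$ (Berrut & Trefethen, 2004). Thus $|\lambda_i|$ is proportional to $b_i/(\rho-x_i)$ with $b_i\in\{1/2,1\}$. The ratio of any two of the $|\lambda_i|$ is then at least $(1-1/\rho)/2$, so
$$a|\lambda_i|\ge\frac{1-1/\rho}2\cdot\frac{2-a}{j+1}\ge\frac{1-1/\rho}{4j}.\qquad∎$$

### A.5 Proof of Theorem 5

Write $\rho=\rho_m(\alpha)$.

*Upper bound.* Suppose $\Phi_t(\hat\theta)\le1$. If $r>\rho t$, then (3) gives $\pi(\tilde R_u(\hat\theta)\ge r)<\alpha$. By (1), this implies $Q_\alpha(\hat\theta)\le\rho t/(1-\epsilon)$. Taking the infimum over such $t$,
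$$Q_\alpha(\hat\theta)\le\frac{\rho\,t(\hat\theta)}{1-\epsilon}.$$
If $\theta^*$ attains $\mathrm{OPT}$, then (1) and (2) give
$$t(\hat\theta)\le t(\theta^*)\le(1-\epsilon)\mathrm{OPT}+\epsilon.$$
This proves (5).

*Lower bound.* Put $\tau=(1-\epsilon)v+\epsilon$, and take $\mu,\nu$ from Lemma 4 with $j=m$ and $a=\alpha$. A sample is the pair of error indicators of the two models. A user is a pair $(X_1,X_2)$, whose contaminated distribution has
$$\Pr(1,0)=\tau X_1,\qquad\Pr(0,1)=\tau X_2,\qquad\Pr(0,0)=1-\tau(X_1+X_2).$$
The first instance has $(X_1,X_2)\sim\nu\otimes\mu$, and the second has $(X_1,X_2)\sim\mu\otimes\nu$. These distributions are valid because $\tau(1+\rho)\le1$.

The probability of any $m$-tuple is a polynomial of degree at most $m$ in each $X_i$. Hence the two instances have the same observed law.

In the first instance, declare mass $\min\{\epsilon,\tau X_1\}$ at $(1,0)$ to be outliers, and take the rest of the outlier mass $\epsilon$ from $(0,0)$. There is enough mass there because $\tau X_2\le\tau\rho\le1-\tau\le1-\epsilon$. The clean risks of the two models are
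$$\frac{(\tau X_1-\epsilon)_+}{1-\epsilon}\qquad\text{and}\qquad\frac{\tau X_2}{1-\epsilon}.$$
The first has supremum $v$, so $\mathrm{OPT}=v$. The second has $Q_\alpha=\rho\tau/(1-\epsilon)$, which is the right side of (5).

Define the outliers of the second instance symmetrically. In one of the two instances, the selector chooses the worse model with probability at least $1/2$. ∎

### A.6 Proof of Theorem 6

Fake users change the expectation of $\hat\Phi_t(\theta)$ by at most $2B\eta$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$, every pair $(\theta,t)$ satisfies
$$|\hat\Phi_t(\theta)-\Phi_t(\theta)|\le2B\eta+B\sqrt{\frac{2\log(2M(m^2+1)/\delta)}n}\le2B\xi=\frac18.\tag{7}$$
Assume this event holds.

Let $\theta^*$ attain $\mathrm{OPT}$, and let $t^*$ be the smallest grid point that is at least $\min\{1,\mathrm{OPT}+\epsilon\}$. By (1), (2) and (7), the pair $(\theta^*,t^*)$ is accepted. The selected pair $(\hat\theta,\hat t)$ therefore has
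$$\hat t\le t^*\le\mathrm{OPT}+\epsilon+m^{-2},\qquad\Phi_{\hat t}(\hat\theta)\le\tfrac{11}8.$$
By (3) and Proposition 3,
$$\pi\big(\tilde R_u(\hat\theta)\ge\hat t+375\Delta(\xi)\big)\le\tfrac{11}8\cdot\tfrac\alpha2<\alpha.$$
Now use $R_u\le\tilde R_u+\epsilon$ and $m^{-2}\le\Delta(\xi)$. ∎

### A.7 Proof of Theorem 7

Each construction consists of two instances that differ by exchanging the coordinates of $z$. The regret will be large in the first instance if $\theta\ge1/2$, and in the second if $\theta\le1/2$. If the laws of the full data are within total variation $d_0$, then the corresponding event has probability at least $(1-d_0)/2$ in one instance.

**The term $\epsilon$.** Take one domain. Its contaminated law has mass $\epsilon$ at each of $(1,0)$ and $(0,1)$, and the rest at $(0,0)$. In the first instance, the outliers are the samples $(1,0)$. Then $\mathrm{OPT}=0$, while any $\theta\ge1/2$ has risk at least $\epsilon/2$. Fake users imitate genuine ones, so $d_0=0$.

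**The term $\Delta$.** Here the outlier law of each user equals the clean law. Write $k=k(\xi_0)$ and set
$$j=\min\{m,\lceil\log(1/\xi_0)\rceil+2\},\qquad w=\tfrac12e^{-3/2}\sqrt{j/m}.$$
Then $k\le j\le4k$. Take $\mu,\nu,\rho$ from Lemma 4 with $a=2\alpha$, and put
$$x(X)=\tfrac12+wX/\rho,\qquad t=x(1).$$

For each user, the two coordinates of $z$ are independent Bernoulli variables. In the first instance, half of the users have means $(x(X),t)$ with $X\sim\nu$. The other half have means $(t,x(X))$ with $X\sim\mu$.

*Regret.* The model $\theta=0$ shows that $\mathrm{OPT}\le t$. A domain of mass $\alpha$ has means $(t,t+\gamma)$, where $\gamma=w(1-1/\rho)$. Thus every $\theta\ge1/2$ has regret at least $\gamma/2$.

Let $\kappa_0=\operatorname{arcosh}((2\alpha)^{-1/2})$, so that $\kappa_0\ge\max\{L/4,\,0.88\}$. Since $\tanh y\ge\frac34\min\{1,y\}$ for $y\ge0$,
$$1-1/\rho=\tanh^2(\kappa_0/j)\ge\tfrac9{16}\min\{1,\kappa_0^2/j^2\}.\tag{8}$$
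If $k\ge L$, then $\gamma$ is at least a constant times $\sqrt{k/m}\,L^2/k^2=\Delta(\xi_0)$. If $k<L$, then $k=m=j$ because $\log(1/\xi_0)\ge L$, and $\gamma$ is at least a constant.

*Domain masses.* By Lemma 4 and (8), every other domain has mass at least
$$\frac{1-1/\rho}{8j}\ge\frac1{20j^3}\ge\frac1{1280k^3}.$$
This is at least $\alpha$ when $11k\le\alpha^{-1/3}$.

*Indistinguishability.* Consider $m$ bits that are i.i.d. Bernoulli$(x(X))$ given $X$. Let $f_\mu$ and $f_\nu$ be their densities with respect to the uniform law when $X\sim\mu$ and $X\sim\nu$. By Parseval's identity and moment matching,
$$\|f_\mu-f_\nu\|_2^2=\sum_{i=j+1}^m\binom mi\Big(\int(2x(X)-1)^i\,d(\mu-\nu)\Big)^2\le\sum_{i=j+1}^m\Big(\frac{4emw^2}{j}\Big)^i\le e^{-2j}.$$
The sum is empty if $j=m$. Otherwise $e^{-j}\le e^{-2}\xi_0$. Total variation is convex and is at most half the $L^2$ distance between densities. Hence the laws $F_1,F_2$ of a genuine tuple in the two instances satisfy
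$$\mathrm{TV}(F_1,F_2)\le\xi_0/14\le\max\{\eta,1/n\}/7.$$

If $\eta<1/n$, let fake users imitate genuine ones. Then $d_0\le1/7$.

If $\eta\ge1/n$, the measure $(1-\eta)\max\{F_1,F_2\}$ has mass at most $(1-\eta)(1+\eta/7)\le1$. Complete it to a probability measure. The result is an $\eta$-contamination of both $F_1$ and $F_2$, so $d_0=0$.

In both cases $(1-d_0)/2\ge3/7>2/5$. Choosing whichever of the two constructions gives the larger regret proves part 1.

**Part 2.** In the first instance, a domain of mass $\alpha$ always emits $(0,1)$, and all other genuine users emit $(0,0)$. Mix in, with weight $\alpha/(1+\alpha)\le\eta$, fake users who always emit $(1,0)$. Any remaining fake users imitate genuine ones. The observed law is symmetric in the two coordinates, so $d_0=0$. Here $\mathrm{OPT}=0$ and $Q_\alpha(\theta)=\theta$. ∎

### A.8 Proof of Corollary 8

Let $R'_u$ be the risk for the loss $\min\{\ell/\tau,1\}$. Since $(\ell-\tau)_+\le\ell^q\tau^{1-q}$,
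$$\tau R'_u(\theta)\le R_u(\theta)\le\tau R'_u(\theta)+\sigma^q\tau^{1-q}.$$
Theorem 6 then gives
$$Q_\alpha(\hat\theta)\le\mathrm{OPT}+\tau\kappa+\sigma^q\tau^{1-q}=\mathrm{OPT}+2\sigma\kappa^{1-1/q}.\qquad∎$$

### A.9 Proof of Theorem 9

Take $\theta^*$ and $t=t^*$ as in Appendix A.6, so that $\tilde R_u(\theta^*)\le t$ for all $u$. We analyze the run at this level and omit the superscript $t$.

**The expected weight is nonnegative.** Fix $\theta$ and a genuine user $u$, and write $x=\tilde R_u(\theta)$. By multilinearity, $w(x)=\sum_i\mathbb E[W_i\mid u]$ is a polynomial in $x$. Replacing the arguments of $\psi_t(t,\dots,t)$ by $x$ one at a time gives the telescoping identity
$$(x-t)\,w(x)=p_t(x)-1.\tag{9}$$
The right side is nonpositive for $x<t$ and nonnegative for $x>t$. Hence $w\ge0$ on $[0,1]$, including at $x=t$ by continuity.

**The expected step makes progress.** Given $u$, the weight $W_i$ is independent of $z_i$. The vector $g=\sum_iW_i\nabla\ell(\theta;z_i)$ therefore has conditional mean $w(x)v_u$, where $v_u$ is a subgradient of $\tilde R_u$ at $\theta$. By convexity, $w\ge0$ and (9),
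$$\mathbb E[\langle g,\theta-\theta^*\rangle\mid u]\ge w(x)\big(x-\tilde R_u(\theta^*)\big)\ge w(x)(x-t)=p_t(x)-1.$$

Put $Y_s=\langle g_s,\theta_s-\theta^*\rangle$ and $A=2mBGD$. Every tuple satisfies $\|g_s\|\le2mBG$, so $|Y_s|\le A$. Averaging over genuine and fake users gives
$$\mathbb E[Y_s\mid\text{past}]\ge\Phi_t(\theta_s)-1-2\eta A.\tag{10}$$

**Some iterate has small ChebDRO risk.** Projected gradient descent with gradient norms at most $H$ and step size $D/(H\sqrt N)$ satisfies $\sum_{s\le N}Y_s\le HD\sqrt N$ (Zinkevich, 2003). Here $HD=A$. By the Azuma–Hoeffding inequality, with probability at least $1-\delta/2$,
$$\sum_{s\le N}\big(\mathbb E[Y_s\mid\text{past}]-Y_s\big)\le A\sqrt{2N\log(2/\delta)}.$$
Let $\zeta=\eta+\sqrt{\log(4N(m^2+1)/\delta)/N}$. Combining these bounds with (10),
$$\min_{s\le N}\Phi_t(\theta_s)\le1+A\Big(2\eta+\frac{1+\sqrt{2\log(2/\delta)}}{\sqrt N}\Big)\le1+3A\zeta\le1+2B\xi=\frac98.$$

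**Selection.** The last $N$ tuples are independent of the $N(m^2+1)$ candidate pairs. As in (7), with probability at least $1-\delta/2$, every estimate has error at most $2B\zeta\le1/8$. Some pair at level $t^*$ is then accepted. The selected pair consequently satisfies $\hat t\le t^*$ and $\Phi_{\hat t}(\hat\theta)\le11/8$, and the last step of Appendix A.6 gives the risk bound.

The algorithm makes $N(m^2+1)$ updates and evaluates each resulting pair on $N$ tuples. Together with Proposition 3, this gives the stated running time. ∎
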